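# Global Optimization with Parametric Function Approximation: The Price of Corrupted Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Wang (2023) showed that a black-box function in a smooth $d$-parameter family can be maximized with regret $\tilde O(\sqrt T)$, the rate of linear bandits, if uniform sampling identifies the parameter. We determine how much error in the feedback this guarantee can tolerate. When an adversary who sees the queries perturbs the observations by a total amount $C$, the minimax regret is
$$\sqrt T+T^{\frac{d+2}{3d+4}}C^{\frac{2d}{3d+4}}+T^{\frac{d}{3d+2}}C^{\frac{2d+2}{3d+2}},$$
up to factors polynomial in $d$, $\log T$ and the inverse strong convexity parameter. The $\sqrt T$ rate therefore survives exactly up to $C=T^{1/4}$ in every dimension, whereas linear bandits tolerate $C=T^{1/2}$. We also find the optimal trade-off when $C$ is unknown, and we show that even analytic models are less robust than linear ones. In contrast, an adversary who must commit before seeing the query adds only $\tilde O(C)$ regret.

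## 1 Introduction

Suppose that we want to solve
$$\max_{x\in\mathcal X}f(x)$$
using only noisy values of $f$. Liu and Wang (2023) assume that $f=f_{w^*}$ lies in a known family that is smooth in a parameter $w\in\mathbb R^d$, and that the squared loss under uniform sampling grows quadratically around $w^*$. They need no regularity in $x$. Their GO-UCB algorithm samples uniformly for $\sqrt T$ rounds, fits the parameter, and then treats the model as locally linear. Its regret is $\tilde O(\sqrt T)$.

Their theorem requires exact realizability, although their experiments suggest some tolerance to model error. To measure how much error any method can tolerate, we let the observation in round $t$ be
$$y_t=f(x_t)+\eta_t+c_t,\qquad \sum_{t=1}^T|c_t|\le C,$$
where $\eta_t$ is noise and $c_t$ is chosen by an adversary. Performance is measured by
$$R_T=\sum_{t=1}^T\big(f^*-f(x_t)\big),\qquad f^*=\max_x f(x).$$
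For linear bandits the optimal regret is $\sqrt T+C$, up to dimension and logarithmic factors. One might expect local linearization to preserve this rate. We prove that no algorithm attains it.

The reason is that the informative queries are expensive, so there are few of them. A learner with regret $B$ makes $O(B)$ such queries, and an adversary can use them to displace its estimate by $C/B$. The resulting linearization error, $(C/B)^2$, is paid in every later round. Balancing $B$ against $T(C/B)^2$ gives $T^{1/3}C^{2/3}$, which is the correct rate in high dimension. In fixed dimension the learner can do better by using many local models, and the adversary responds by combining corruption with noise.

**The Pooled-GO algorithm.** Our upper bounds keep the two-phase structure of GO-UCB.

> **Phase I.** Sample uniformly for $B$ rounds and fit the model by least squares.
>
> **Phase II.** Place local learners around the estimate at many scales. In each round, call the one with the largest optimistic average reward.

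**Contributions.**

1. We determine the optimal trade-off between regret without corruption and regret with corruption, in every dimension and for every integer smoothness order $s\ge2$. One algorithm attains it for all $C$ at once.
2. We deduce the minimax regret. It has three regimes, and the $\sqrt T$ rate is lost at $C=T^{(s-1)/(2s)}$.
3. For analytic models, we show that a unit of corruption costs $\exp(\Theta(\sqrt{\ln d\,\ln(T/C)}))$. The lower bound uses only monomials.
4. We give matching bounds for an adversary who does not see the current query, and for a fixed objective under gap-adjusted misspecification.

**Technical novelties.**

1. The hardest instance for intermediate $C$ uses two concealment mechanisms. Corruption hides the informative actions, and noise hides the optimal one. This produces the threshold that does not depend on $d$.
2. Each local learner has one parameter that sets its corruption tolerance, its final accuracy and its exploration bonus. Dividing a total allowance among these learners attains the whole trade-off without estimating $C$.

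## 2 Related Work

Bandits with corrupted rewards were introduced by Lykouris, Mirrokni and Paes Leme (2018). For linear bandits with an adversary who sees the action, Bogunovic et al. (2021) proved an $\Omega(dC)$ lower bound, and He et al. (2022) attained $\tilde O(d\sqrt T+dC)$. The latter algorithm keeps regret $\tilde O(d\sqrt T)$ for every unknown $C\le\sqrt T$. Liu, Tajdini, Wagenmaker and Wei (2024) showed that seeing the action is worth a factor $\sqrt d$ to the adversary. In our setting it is worth a power of $T/C$.

The corruption term is also linear in $C$ for generalized linear models (Kim, Lee and Yun, 2026) and for classes of bounded eluder dimension (Ye et al., 2023). The assumptions of Liu and Wang do not bound the eluder dimension. Terms that mix powers of $T$ and $C$ occur for Lipschitz bandits (Kang, Hsieh and Lee, 2023), where the uncorrupted rate is already nonparametric. We know of no earlier corruption bound for the class studied here.

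Our proofs use several known ideas:

- Bump functions appear in the lower bounds of Kleinberg (2004), and informative but costly actions in those of Hao, Lattimore and Wang (2020).
- Our local learner is phased elimination. Its robustness to misspecification is due to Lattimore, Szepesvári and Weisz (2020), and enforcing a minimum number of pulls against corruption follows Bogunovic et al. (2021).
- Liu, Wang and Singh (2021) combine local polynomial bandits over a partition of the action space. We instead cover the parameter space.
- Our selection rule is related to the combiner of Cutkosky, Das and Purohit (2020) and to the unequal bonuses of Lattimore (2015).

## 3 Preliminaries

### 3.1 Notations

A *model* consists of an action set $\mathcal X$, an exploration distribution $\mathcal U$ on it, a compact convex set $\mathcal W\subseteq[0,1]^d$, and functions $f_x:\mathcal W\to\mathbb R$. The learner knows the model and the horizon $T\ge2$. Derivatives are taken in $w$, and $\|\cdot\|$ is the Euclidean or operator norm. Let
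$$L(w)=\mathbb E_{x\sim\mathcal U}\big(f_x(w)-f_x(w^*)\big)^2,\qquad \iota=\ln(2dT).$$

Given the past and $x_t$, the noise $\eta_t$ is centered and 1-sub-Gaussian. Our lower bounds use standard Gaussian noise. We assume that $f^*$ is attained, and we place no limit on computation.

A *strong* adversary chooses $c_t$ after seeing $x_t$, subject to $\sum_t|c_t|\le C$. A *weak* adversary chooses a function $c_t(\cdot)$ before the learner randomizes in round $t$, subject to $\sum_t\sup_x|c_t(x)|\le C$. Adversaries are strong unless stated otherwise.

The letter $K$ denotes an absolute constant that may change between occurrences, and $K_0,K_1,K_2$ are fixed absolute constants. Positive constants $c_s,c_s'$ depend only on $s$. The notation $\tilde O$ hides a factor $(d\iota/\mu)^{O(s)}$, with $s$ and $\mu$ as below.

### 3.2 Assumptions

**Assumption 3.1 (Realizability).** For some $w^*\in\mathcal W$, we have $f(x)=f_x(w^*)$ for all $x$.

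**Assumption 3.2 (Smoothness).** For an integer $s\ge2$, every $f_x$ is $s$ times continuously differentiable, with $|f_x|\le1$ and $\|\nabla^jf_x\|\le1$ for $1\le j\le s$.

**Assumption 3.3 (Growth).** For some $\mu\in(0,1]$, we have $L(w)\ge\frac\mu2\|w-w^*\|^2$ on $\mathcal W$.

The setting of Liu and Wang is $s=2$, after rescaling the rewards. Their $(\tau,\gamma)$-growth condition implies Assumption 3.3 with parameter $\min\{\mu,\tau d^{\gamma/2-1}\}$, because $\mathcal W$ has diameter at most $\sqrt d$.

Our upper bounds do not need their self-concordance condition. Every model in our lower bounds satisfies it with $c=1/2$ and has a globally strongly convex loss with $\mu=1/(4d)$.

## 4 Main Results

### 4.1 Algorithm

For an *anchor* $z\in\mathcal W$, let $\phi_z(x)\in\mathbb R^D$ list the partial derivatives of $f_x$ at $z$ of order less than $s$, including order zero. Thus $D\le(d+1)^{s-1}$. By Taylor's theorem, there is a vector $\theta$ such that
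$$|f_x(w^*)-\langle\phi_z(x),\theta\rangle|\le\|z-w^*\|^s\quad\text{for all }x.\tag{1}$$

A *spanner* of a set of actions is a nonempty list $x_1,\dots,x_k$ of its members, with $k\le D$, such that every member satisfies $\phi_z(x)=\sum_ia_i(x)\phi_z(x_i)$ with $|a_i(x)|\le2$. Spanners always exist (Lemma A.2).

A local learner makes one query each time it is called and sees only its own observations.

> **Algorithm 1: Local learner with anchor $z$ and allowance $b\in[1,2T]$**
>
> Set $\mathcal X_1=\mathcal X$. For $\ell=1,\dots,\lfloor\log_2b\rfloor+1$:
> 1. Choose a spanner $x_1,\dots,x_k$ of $\mathcal X_\ell$.
> 2. Query each $x_i$ in $n_\ell=\lceil2K_0\iota b2^\ell\rceil$ consecutive calls, and let $\bar y_i$ be the average observation.
> 3. Set $\hat f(x)=\sum_ia_i(x)\bar y_i$ and $\mathcal X_{\ell+1}=\{x\in\mathcal X_\ell:\hat f(x)\ge\sup_{\mathcal X_\ell}\hat f-20D2^{-\ell}\}$.
>
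> After the last stage, repeat one surviving action.

> **Algorithm 2: Pooled-GO with parameter $B\in[\sqrt T,T]$**
>
> **Phase I.** Query $\lceil B\rceil$ independent actions from $\mathcal U$. Let $\hat w$ minimize $\sum_t(f_{x_t}(w)-y_t)^2$ over $\mathcal W$.
>
> **Phase II.**
> 1. For each radius $R=2^{-k}\sqrt d$ with $0\le k\le\lceil\log_2(\sqrt dT)\rceil$, and each power of two $N\in[1,B]$, choose at most $N$ anchors that cover $\{w\in\mathcal W:\|w-\hat w\|\le R\}$ to within $3RN^{-1/d}$. Start a local learner at each one, with allowance $B/N$.
> 2. In each round, call a learner $j$ that maximizes
> $$U_j=\frac{S_j+K_2D^2\iota^2b_j}{m_j}.$$
> Here $b_j$ is its allowance, $m_j$ is its number of calls so far, and $S_j$ is the sum of its observations. If $m_j=0$, set $U_j=\infty$.

The covers exist by Lemma A.3. The algorithm uses neither $C$ nor $\mu$.

### 4.2 Regret Bounds

Define
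$$\varepsilon(B,C)=\min\left\{1,\ \max\left\{\Big(\frac CB\Big)^{\frac{s(d+1)}d},\ \Big(\frac{C^d}{B^{d+1}}\Big)^{\frac s{d+s}}\right\}\right\}.$$

**Theorem 4.1 (Lower bound).** There is $c_s>0$ with the following property. Let $d\ge1$, $B\ge\sqrt T$ and $c_sT\varepsilon(B,C)\ge B$. Then there is a model, satisfying Assumptions 3.2 and 3.3 with $\mu=1/(4d)$ at every $w^*$, on which every algorithm has at least one of these two outcomes:

- $\mathbb ER_T>B$ on some uncorrupted instance;
- $\mathbb ER_T\ge c_sT\varepsilon(B,C)$ on some instance with corruption budget $C$.

**Theorem 4.2 (Upper bound).** Under Assumptions 3.1–3.3, Pooled-GO with parameter $B$ satisfies, for every $C\ge0$ and every adversary with budget $C$,
$$\mathbb ER_T=\tilde O\big(B+T\varepsilon(B,C)\big).$$

Let $R^*(T,C)$ be the supremum, over models satisfying the assumptions, of the minimax expected regret when $C$ is known.

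**Corollary 4.3 (Minimax regret).** Let $0\le C\le T$ and $\mu\le1/(4d)$, and put
$$B_1=T^{\frac{d+s}{sd+d+2s}}C^{\frac{sd}{sd+d+2s}},\qquad B_2=T^{\frac d{sd+d+s}}C^{\frac{sd+s}{sd+d+s}}.$$
Then
$$c_s'\big(\sqrt T+B_1+B_2\big)\le R^*(T,C)\le\tilde O\big(\sqrt T+B_1+B_2\big).$$

For $s=2$ there are three regimes.

| Corruption budget | Minimax regret |
|---|---|
| $C\le T^{1/4}$ | $\sqrt T$ |
| $T^{1/4}\le C\le T^{\frac{2d+2}{5d+4}}$ | $T^{\frac{d+2}{3d+4}}C^{\frac{2d}{3d+4}}$ |
| $T^{\frac{2d+2}{5d+4}}\le C\le T$ | $T^{\frac d{3d+2}}C^{\frac{2d+2}{3d+2}}$ |

When $d\ge\ln T$, the last two rates are both of order $T^{1/3}C^{2/3}$.

**Remark 4.4 (The threshold).** We have $B_1\le\sqrt T$ exactly when $C\le T^{(s-1)/(2s)}$, and in that range $B_2\le\sqrt T$ too. The threshold does not depend on $d$. It is below the linear threshold $T^{1/2}$ for every finite $s$.

**Remark 4.5 (Unknown budget).** No algorithm is minimax optimal for all $C$. For example, take $s=2$ and $d\ge\ln T$. Insisting on regret $\sqrt T$ without corruption then forces regret of order $C^2$ whenever $KT^{1/4}\le C\le\sqrt T$. Pooled-GO with $B=\sqrt T$ attains this rate.

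### 4.3 Extensions

Models such as sigmoid networks are analytic in their parameters. Analyticity removes the power of $T$ from the price of corruption, but the price is still not polynomial in $d$ and $\log T$.

**Theorem 4.6 (Analytic models).** Let $d\ge4$, $C\ge\sqrt T$ and $d^2\le T/C\le e^d$. Put $\kappa=\exp\big(\sqrt{\ln d\,\ln(T/C)}\big)$.

(a) There is a model whose rewards are constants, affine functions and monomials, satisfying Assumption 3.2 for every $s$ and Assumption 3.3 with $\mu=1/(4d)$, whose minimax regret is at least $\kappa^{1/6}C/16$.

(b) Suppose that Assumptions 3.1 and 3.3 hold, $|f_x|\le1$, and $\|\nabla^jf_x\|\le j!$ for all $j\ge1$. Then an algorithm that knows $C$ and $\mu$ has $\mathbb ER_T\le K\kappa^9d\iota^3C/\mu$.

The linear rate does return if the learner can hide its uniform queries.

**Theorem 4.7 (Weak adversaries).** Under Assumptions 3.1–3.3 with $s=2$, and with a known weak budget $C\le T$, regret $\mathbb ER_T=\tilde O(\sqrt T+C)$ is attainable. Regret $\Omega(\sqrt T+C)$ is unavoidable when $\mu\le1/(4d)$.

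The same fragility appears without an adversary. Following Liu, Yin and Wang (2023), call $f:\mathcal X\to[-1,1]$ *gap-adjusted misspecified at level $\varrho$* if, for some $w^*$,
$$|f(x)-f_x(w^*)|\le\varrho\,\big(f^*-f(x)\big)\quad\text{for all }x.\tag{2}$$
The model is then accurate near the optimum. Linear bandits keep regret $\tilde O(\sqrt T)$ when $\varrho$ is a small constant depending on $d$, as phased elimination shows (Liu, Tajdini, Wagenmaker and Wei, 2024).

**Theorem 4.8 (Misspecification).** Replace Assumption 3.1 by (2), with known $\varrho\le1/(80D)$ and no corruption, and let $\mu\le1/(4d)$. The minimax regret lies between $c_s'\Psi$ and $\tilde O(\Psi)$, where
$$\Psi=\max\Big\{\sqrt T,\ T^{\frac{d+s}{d+2s}}\varrho^{\frac{sd}{d+2s}}\Big\}.$$

For $s=2$, every fixed $\varrho>0$ thus forces the nonparametric exponent $(d+2)/(d+4)$.

## 5 Proof Overview

This section states the four main lemmas. Appendix B proves them and derives the theorems.

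### 5.1 Regression Oracle Guarantee

Ordinary least squares is already robust enough for Phase I.

**Lemma 5.1.** Fix $m\le T$ rounds. In each, with probability $p$ independently of the past, the learner draws its action from $\mathcal U$. Let $I$ be the set of rounds in which it does so, and put $C_I=\sum_{t\in I}|c_t|$. Let $\hat w$ be a least-squares estimate from those rounds. With probability at least $1-T^{-2}$, the error $\Delta=\|\hat w-w^*\|$ satisfies
$$pm\mu\Delta^2\le Kd\iota+16C_I\Delta.$$
In particular, $\Delta\le\sqrt{Kd\iota/(pm\mu)}+16C_I/(pm\mu)$.

### 5.2 Regret Analysis

Let $\mathcal E$ be the noise event of Lemma A.1. The next two lemmas hold on $\mathcal E$ for any objective satisfying (2) with $\varrho\le1/(80D)$. The realizable case is $\varrho=0$.

**Lemma 5.2 (One learner).** Suppose that a local learner receives total corruption at most its allowance $b$, and that (1) holds with right-hand side $\alpha$. For every $m$, the regret of its first $m$ calls is at most
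$$K_1D^2\iota^2b+80Dm(\alpha+1/b).$$

More anchors reduce $\alpha$ but leave each learner a smaller allowance. The pool contains every dyadic choice, and the selection rule competes with the best one.

**Lemma 5.3 (The pool).** Suppose that the corruption in Phase II is at most $C\le B$. Suppose also that $\|\hat w-w^*\|\le A(B^{-1/2}+r_0)$, where $A\ge1$ and $0\le r_0\le1$. Then Pooled-GO has
$$R_T\le A^s\,\tilde O\left(B+Tr_0^s\Big(\frac CB\Big)^{s/d}+T\Big(\frac{r_0^d}B\Big)^{\frac s{d+s}}\right).$$

### 5.3 Hard Instances

Let $\mathcal W=[0,1]^d$ and $w^0=(\frac12,\dots,\frac12)$. An *$(N,h,r)$-needle model*, with $0<h\le1$, has distinct points $w^1,\dots,w^N\ne w^0$ satisfying $\|w^j-w^0\|_\infty\le r$. It has three kinds of action:

- There are $d$ *probes*, with rewards $w_i/2-1$.
- There is one *safe action*, with reward $h/2$.
- There are $N$ *needles*, each satisfying Assumption 3.2. Needle $j$ has reward $h$ at $w^j$ and reward $0$ at every other point of $\{w^0,\dots,w^N\}$.

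Under $\mathcal U$, the probes share mass $1-\nu$ equally and the other actions share mass $\nu=1/(100d)$. To make $\mathcal U$ uniform, identify the actions with subintervals of $[0,1]$ of these lengths.

**Lemma 5.4.** At every $w^*$, a needle model satisfies Assumption 3.3 with $\mu=1/(4d)$ and the self-concordance condition of Liu and Wang with $c=1/2$.

Suppose that an algorithm has expected regret at most $B\le Th/16$ at $w^0$ without corruption.

(a) If $r\le C/(16B)$ and $N\ge16B\min\{1/C,h\}$, then $\mathbb ER_T\ge Th/16$ at some $w^j$ against some adversary with budget $C$.

(b) If $N\ge16Bh$, then $\mathbb ER_T\ge Th/16$ for some uncorrupted objective satisfying (2) with $\varrho=r$.

## 6 Conclusion

Smooth parametric models that are identified by uniform sampling match the regret of linear models in $T$, but they tolerate much less corruption. We determined the loss for known and unknown budgets, up to factors polynomial in $d$, $1/\mu$ and $\log T$. We have not optimized those factors or the running time. The constant in the exponent of Theorem 4.6 also remains open.

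## Appendix A: Auxiliary Technical Lemmas

**Lemma A.1 (Noise).** Suppose that a run uses $O(\iota^2T)$ local learners. For an absolute constant $K_0\ge1$, the following event $\mathcal E$ has probability at least $1-T^{-2}$. For every $m$, the noise summed over any $m$ consecutive rounds, or over any $m$ consecutive calls to one learner, is at most $\sqrt{K_0\iota m}$ in absolute value.

*Proof.* Fix a learner and a range of $m$ call numbers. Whether a round belongs to this range is determined before its noise is drawn. The sum is therefore sub-Gaussian with variance proxy $m$. The same holds for a range of rounds. Take a union bound over the $O(\iota^2T^3)$ ranges. ∎

**Lemma A.2 (Awerbuch and Kleinberg, 2004).** Every nonempty set of actions with bounded features has a spanner.

*Proof.* If all features vanish, take any one action. Otherwise, work in the span of the features and choose a basis of feature vectors whose absolute determinant is at least half the supremum. Cramer's rule gives $|a_i(x)|\le2$. ∎

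**Lemma A.3 (Covering).** For every $N\ge1$, the set $\{w\in\mathcal W:\|w-\hat w\|\le R\}$ is covered to within $\rho=3RN^{-1/d}$ by at most $N$ of its points.

*Proof.* If $\rho\ge R$, use $\hat w$. Otherwise, a maximal $\rho$-separated subset has size at most $(1+2R/\rho)^d\le N$, by comparing volumes. ∎

**Lemma A.4 (Lattimore and Szepesvári, 2020, Chapters 14 and 15).** Let $P$ and $Q$ be the laws of one algorithm's run under mean rewards $g$ and $g'$ with standard Gaussian noise. Then
$$\mathrm{KL}(P\|Q)=\tfrac12\mathbb E_P\sum_t\big(g(x_t)-g'(x_t)\big)^2,\qquad \mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}.$$

## Appendix B: Missing Proofs

### B.1 Regression Oracle Guarantee

**Proof of Lemma 5.1.** Put $\delta_t(w)=f_{x_t}(w)-f_{x_t}(w^*)$ and
$$Z(w)=\sum_{t\in I}\big(\delta_t(w)^2-2\eta_t\delta_t(w)\big)-\frac{pm}4L(w).$$
We have $|\delta_t|\le2$, and $e^{-u}\le1-u/2$ for $0\le u\le1/2$. For fixed $w$, sub-Gaussianity gives
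$$\mathbb E\Big[e^{-\frac14\mathbf 1_{t\in I}(\delta_t^2-2\eta_t\delta_t)}\,\Big|\,\text{past}\Big]\le1-p+p\,\mathbb E_{\mathcal U}e^{-\delta_t^2/8}\le e^{-pL(w)/16}.$$
Hence $\mathbb Ee^{-Z(w)/4}\le1$, and $\Pr(Z(w)\le-4a)\le e^{-a}$.

Take a union bound over a $1/T$-net of $\mathcal W$ of size at most $(1+2\sqrt dT)^d$. Moving $w$ by $1/T$ changes $Z$ by at most $5+2\max_t|\eta_t|$. Also, $\max_t|\eta_t|\le K\sqrt\iota$ with probability at least $1-T^{-2}/2$. So with probability at least $1-T^{-2}$, we have $Z(w)\ge-Kd\iota$ for all $w\in\mathcal W$.

Comparing the empirical losses of $\hat w$ and $w^*$ gives
$$\sum_{t\in I}\big(\delta_t(\hat w)^2-2\eta_t\delta_t(\hat w)\big)\le2\sum_{t\in I}c_t\delta_t(\hat w)\le2C_I\Delta.$$
Therefore $pmL(\hat w)/4\le Kd\iota+2C_I\Delta$. Assumption 3.3 gives the first claim, and solving the quadratic inequality gives the second. ∎

### B.2 Regret Analysis

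**Proof of Lemma 5.2.** Call $f^*-f(x)$ the *gap* of $x$. Let $H_\ell$ be the statement that $\mathcal X_\ell$ contains a maximizer of $f$ and that all its gaps are at most $80D2^{-\ell}$. The statement $H_1$ holds because gaps are at most 2.

Suppose that $H_\ell$ holds, stage $\ell$ is completed, and $\alpha\le2^{-\ell}$. By (1) and (2), every $x\in\mathcal X_\ell$ satisfies
$$|f(x)-\langle\phi_z(x),\theta\rangle|\le\alpha+\varrho\cdot80D2^{-\ell}\le2\cdot2^{-\ell}.$$
Corruption changes each $\bar y_i$ by at most $b/n_\ell\le2^{-\ell}$. Since $2^\ell\le2b$, noise changes it by at most $\sqrt{K_0\iota/n_\ell}\le2^{-\ell}$. Using $\sum_i|a_i(x)|\le2D$, we obtain
$$|\hat f(x)-f(x)|\le2D\cdot4\cdot2^{-\ell}+2\cdot2^{-\ell}\le10D2^{-\ell}\qquad(x\in\mathcal X_\ell).$$
So the maximizer survives, and every survivor has gap at most $40D2^{-\ell}$. This is $H_{\ell+1}$.

The sets $\mathcal X_\ell$ are nested. Hence for every $\ell$, all gaps in $\mathcal X_\ell$ are at most $80D\max\{2^{-\ell},\alpha\}$.

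Stage $\ell$ uses at most $Dn_\ell$ calls, and there are $O(\iota)$ stages. The terms $80D2^{-\ell}$ therefore contribute at most $K_1D^2\iota^2b$ in total. The final action has gap at most $80D\max\{1/b,\alpha\}$. Adding these contributions proves the lemma. ∎

**Proof of Lemma 5.3.** The proof has three steps.

*Step 1: A good learner exists.* With the convention $B/0=\infty$, let
$$N_0=\max\Big\{1,\ \min\big\{B/C,\ (Br_0^s)^{d/(d+s)}\big\}\Big\}.$$
Then $N_0\le\min\{B,B/C\}$. Choose a power of two $N\in(N_0/2,N_0]$. The pool contains a radius $R$ with $\|\hat w-w^*\|\le R\le2A(B^{-1/2}+r_0)$.

Some learner for the pair $(R,N)$ thus has allowance $b=B/N\ge C$ and Taylor error
$$\alpha\le(24A)^s\big(B^{-s/2}+r_0^sN_0^{-s/d}\big).$$
Write $q=(r_0^d/B)^{s/(d+s)}$. The definition of $N_0$ gives
$$\frac1b\le\frac1B+q,\qquad r_0^sN_0^{-s/d}\le r_0^s\Big(\frac CB\Big)^{s/d}+q.\tag{3}$$

*Step 2: Its index stays large.* By Lemma 5.2 and $\mathcal E$, after $m$ calls the sum of its observations is at least
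$$mf^*-K_1D^2\iota^2b-80Dm(\alpha+1/b)-\sqrt{K_0\iota m}-b.$$
Use $\sqrt{K_0\iota m}\le K_0\iota b+m/b$, and set $K_2=K_1+K_0+1$. Its index is then always at least $f^*-\xi$, where $\xi=81D(\alpha+1/b)$.

*Step 3: Sum over the pool.* Consider any learner $j$ just before its last call. Its index is the largest in the pool, so at that moment
$$S_j\ge m_j(f^*-\xi)-K_2D^2\iota^2b_j.$$
This also holds if $m_j=0$. Sum these inequalities over the $J$ learners that are ever called. The sum includes every observation of Phase II except the $J$ last calls.

Each omitted call has regret at most 2 and noise at most $\sqrt{K_0\iota}$ in absolute value. The total noise in Phase II is at most $\sqrt{K_0\iota T}$, and the total corruption is at most $C$. The regret of Phase II is therefore at most
$$T\xi+K_2D^2\iota^2\sum_jb_j+C+\sqrt{K_0\iota T}+J\big(2+\sqrt{K_0\iota}\big).$$

There are $O(\iota^2)$ pairs $(R,N)$, each with total allowance at most $B$. Hence $J\le\sum_jb_j\le K\iota^2B$. Phase I costs at most $2\lceil B\rceil$. The lemma follows from (3) and $TB^{-s/2}\le T/B\le B$. ∎

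**Proof of Theorem 4.2.** If $C\ge B$, then $\varepsilon(B,C)=1$ and the bound is trivial. Otherwise, Lemma 5.1 with $p=1$ gives the hypothesis of Lemma 5.3 with $r_0=C/B$ and $A=Kd\iota/\mu$. The last two terms in that lemma sum to at most $2T\varepsilon(B,C)$. The failure events contribute $O(1)$ to the expected regret. ∎

### B.3 Hard Instances

**Proof of Lemma 5.4.** The probes contribute $\frac{1-\nu}{4d}\|w-w^*\|^2$ to $L(w)$, which proves Assumption 3.3. For any other action, the Hessian of $(f_x(w)-f_x(w^*))^2$ has norm at most 6. All eigenvalues of $\nabla^2L$ therefore lie in $[0.43/d,\,0.56/d]$ throughout $\mathcal W$. This gives strong convexity and self-concordance with $c=1/2$.

Let $P_0$ be the law of the uncorrupted run at $w^0$. Let $n_0$ count queries to probes, and let $n_j$ count queries to needle $j$. At $w^0$, probes have gap at least $1/2$ and needles have gap $h/2$. Thus $\mathbb E_0n_0\le2B$, and some $j$ satisfies
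$$\mathbb E_0n_j\le\frac{2B}{Nh}.$$
Fix this $j$. Since $Th\ge16B$, Markov's inequality gives $P_0(n_j>T/2)\le1/4$. At $w^j$, every action other than needle $j$ has gap at least $h/2$. So the event $n_j\le T/2$ implies regret at least $Th/4$ there.

*Part (a) when $N\ge16B/C$.* At $w^j$, the adversary shifts the reward of each probe and of needle $j$ to its value at $w^0$, for as long as its budget allows. Couple this run with the run at $w^0$ by using the same noise and internal randomness. The runs agree whenever $Z=rn_0/2+hn_j\le C$ in the run at $w^0$. Now
$$\mathbb E_0Z\le rB+2B/N\le3C/16.$$
With probability at least $1/2$, the runs agree and $n_j\le T/2$. The expected regret is at least $Th/8$.

*Part (b).* Let $g$ be the objective that agrees with $w^0$ on the probes and with $w^j$ on all other actions. Let $Q$ be the law of the uncorrupted run on $g$. This objective differs from the one at $w^0$ only on needle $j$. By Lemma A.4,
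$$\mathrm{KL}(P_0\|Q)=\frac{h^2}2\mathbb E_0n_j\le\frac{Bh}N\le\frac1{16},\qquad \mathrm{TV}(P_0,Q)\le\frac14.$$
So $Q(n_j\le T/2)\ge1/2$, and the expected regret on $g$ is at least $Th/8$. The objective $g$ differs from the one at $w^j$ only on the probes. There the difference is at most $r/2$ and the gap is at least $1/2$. Hence $g$ satisfies (2) with $w^*=w^j$ and $\varrho=r$.

*Part (a) when $N\ge16Bh$.* At $w^j$, the adversary shifts only the probes, for as long as its budget allows. Let
$$G=\{rn_0/2\le C,\ n_j\le T/2\}.$$
We have $P_0(G)\ge1-\frac1{16}-\frac14$, so $Q(G)\ge1/4$. Couple the corrupted run with the run on $g$. They agree whenever $G$ occurs in the latter. The expected regret is at least $Th/16$. ∎

**Bump needles.** Fix a smooth function $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. The derivatives of $v\mapsto\psi(\|v\|^2)$ up to order $s$ have norm at most some $M_s\ge1$. This constant does not depend on $d$, as one sees by restricting to lines.

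Given $0<r\le1/2$ and an integer $m\ge1$, divide $w^0+[0,r]^d$ into $m^d$ equal cubes with centers $w^j$. Put $\rho=r/(2m)$, and give needle $j$ the reward $h\,\psi(\|w-w^j\|^2/\rho^2)$. This is a needle model with
$$N=m^d,\qquad h=\frac1{M_s}\Big(\frac r{2m}\Big)^s.\tag{4}$$

**Proof of Theorem 4.1.** Replacing $C$ by $\min\{C,B\}$ does not change $\varepsilon$, so assume $C\le B$. Put $r=C/(16B)$.

Suppose that the first term in the maximum defining $\varepsilon$ is the larger. Take $m=\lceil r^{-1/d}\rceil$ in (4). Then $N\ge16B/C$ and $h\ge(r^{1+1/d}/4)^s/M_s$.

Suppose instead that the second term is the larger. Then $\varepsilon\le16^s(r^d/B)^{s/(d+s)}$. If $Br^s<1$, this gives $T\varepsilon\le16^sT/B\le16^sB$, which contradicts the hypothesis once $c_s<16^{-s}$. So $Br^s\ge1$. Take $m=\lceil(16Br^s)^{1/(d+s)}\rceil$. Then
$$N\ge16B(r/m)^s\ge16Bh,\qquad h\ge\frac1{16\cdot4^sM_s}\Big(\frac{r^d}B\Big)^{s/(d+s)}.$$

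In both cases, $h\ge16c_s\varepsilon$ for a sufficiently small $c_s$ depending only on $s$. Hence $Th\ge16B$, and Lemma 5.4(a) proves the theorem. ∎

**A two-point model.** Keep the probes, and replace the other actions by two actions with rewards $\pm(w_1-\frac12)$. The assumptions hold as in Lemma 5.4. Take $w^*=w^0\pm e_1/(4\sqrt T)$.

The two laws have divergence at most $1/8$. The optimal actions differ, and every suboptimal action has gap at least $1/(2\sqrt T)$. By Lemma A.4, the minimax regret is $\Omega(\sqrt T)$ without corruption.

**Proof of Corollary 4.3.** Put $B^*=\max\{B_1,B_2\}\le T$. The function $\varepsilon(\cdot,C)$ is nonincreasing, and substitution shows that $T\varepsilon(B^*,C)=B^*$ for $C>0$.

For the upper bound, use Theorem 4.2 with $B=\max\{\sqrt T,B^*\}$. For the lower bound, suppose first that $B=c_sB^*\ge\sqrt T$. Then $c_sT\varepsilon(B,C)\ge B$, so either outcome of Theorem 4.1 gives regret at least $B$. If $c_sB^*<\sqrt T$, use the two-point model. ∎

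### B.4 Extensions

**Proof of Theorem 4.6(a).** Let
$$k=\Big\lfloor\sqrt{\frac{\ln(T/C)}{2\ln d}}\Big\rfloor,\qquad r=d^{-k/2},\qquad B=\frac C{16r}.$$
Then $1\le k\le\sqrt d$ and $r\le1/2$. For each set $S$ of $k$ coordinates, use the point $w^S=w^0+r\mathbf 1_S$ and the needle
$$k^{-k/2}\prod_{i\in S}\big(w_i-\tfrac12\big).$$
Its $j$th derivative along a unit vector $v$ vanishes for $j>k$. For $j\le k$, it has absolute value at most $k^{-k/2}(\sum_{i\in S}|v_i|)^j\le1$.

This is a needle model with $h=(r/\sqrt k)^k$ and $N=\binom dk\ge d^{k/2}=16B/C$. Moreover,
$$\frac1{rh}=d^{k(k+1)/2}k^{k/2}\le d^{2k^2}\le\frac TC,$$
so $Th\ge16B$. By Lemma 5.4(a), the minimax regret is at least $B=Cd^{k/2}/16$. Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$, we have $d^{k/2}\ge\kappa^{1/6}$. ∎

**Proof of Theorem 4.6(b).** Put $B=K\kappa Cd\iota/\mu$ with $K$ sufficiently large. If $B\ge T$, the bound is trivial. Otherwise, run Phase I for $\lceil B\rceil$ rounds. By Lemma 5.1, $\|\hat w-w^*\|\le\kappa^{-1/2}$ with probability at least $1-T^{-2}$.

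Then run one local learner with anchor $\hat w$, allowance $B$, and
$$s=\Big\lceil2\sqrt{\ln(T/C)/\ln d}\Big\rceil.$$
The bound $\|\nabla^sf_x\|\le s!$ suffices for (1). The Taylor error is therefore at most $\kappa^{-s/2}\le C/T$. Also $D\le d^{2(s-1)}\le\kappa^4$ and $T/B\le C$. Lemma 5.2 gives the stated bound. ∎

**Proof of Theorem 4.7.** Put $p=T^{-1/2}$ and $b=\sqrt T+C$. Divide time into epochs $k=0,1,\dots$ of length $2^k$, truncating the last one.

In every round, draw the action from $\mathcal U$ with probability $p$. Otherwise, call the current epoch's local learner. It has allowance $b$ and is anchored at the least-squares estimate $\hat w_{k-1}$ from the uniform rounds $I_{k-1}$ of the preceding epoch. The first anchor is arbitrary, and the first epoch costs at most 2.

Write $\Delta_k=\|\hat w_k-w^*\|\le\sqrt d$. By Lemma 5.2, the learner of epoch $k\ge1$ has regret at most
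$$K_1D^2\iota^2b+80D2^k\big(\Delta_{k-1}^2+1/b\big).$$
By Lemma 5.1,
$$2^k\Delta_{k-1}^2\le\frac2{p\mu}\big(Kd\iota+16\sqrt d\,C_{I_{k-1}}\big).$$
The adversary commits before the coin is tossed, so $\mathbb E\sum_kC_{I_k}\le pC$. The uniform rounds cost at most $2\sqrt T$ in expectation, and the failure events cost $O(1)$. Summing over the $O(\iota)$ epochs gives $\tilde O(\sqrt T+C)$.

For the lower bound, the two-point model gives $\Omega(\sqrt T)$. Now take $w^*=w^0\pm e_1/4$ in the same model. A weak adversary can make the first $\lfloor C\rfloor$ rounds look like $w^0$ under both signs. Each of those rounds costs at least $1/4$ on average over the sign. ∎

**Proof of Theorem 4.8.** For the upper bound, run Pooled-GO with $B=\Psi$. In Phase I, regard $f(x_t)-f_{x_t}(w^*)$ as a corruption of size at most $2\varrho$. Lemma 5.1 gives the hypothesis of Lemma 5.3 with $r_0=\varrho$ and $A=Kd\iota/\mu$. Apply that lemma to the objective $f$ with $C=0$. The choice of $B$ gives $T(\varrho^d/B)^{s/(d+s)}\le B$, so the regret is $\tilde O(\Psi)$.

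For the lower bound, if $T\varrho^{2s}<1$ then $\Psi=\sqrt T$, and the two-point model suffices. Otherwise, use (4) with
$$r=\varrho,\qquad m=\big\lceil(T\varrho^{2s})^{1/(d+2s)}\big\rceil,\qquad B=Th/16.$$
Then $N\ge T(\varrho/m)^{2s}\ge Th^2=16Bh$. By Lemma 5.4(b), the minimax regret is at least
$$B\ge\frac1{16\cdot4^sM_s}\,T^{\frac{d+s}{d+2s}}\varrho^{\frac{sd}{d+2s}}.\qquad∎$$
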